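\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\fedavg}{\textsc{FedAvg}\xspace}

\title{A Short Convergence Proof for\\ Quantization Robust Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning (FL), devices with different data and different hardware train one shared model. Gupta et al.\ proved that Federated Averaging (\fedavg) with quantization-aware local training converges on smooth non-convex objectives, up to an error floor set by the quantizer. Their proof rests on a recursive estimate of how far the clients drift from the server. In this work, we prove their theorem with no recursion over local steps and no implicit inequality to solve. We follow one random client and subtract a zero-mean offset from its gradients. The descent inequality then contains a negative term that cancels the drift. The proof takes about a page and uses only textbook facts. It gives a bound at most half the original one, allows larger learning rates, and covers client sampling with no additional step.
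\end{abstract}

\section{Introduction}
Federated Learning (FL) trains a model on data that stay with their owners. Its standard algorithm, \fedavg~\cite{mcmahan}, alternates local gradient steps on the clients with averaging on a server. Since the clients' hardware may support different bit-widths, the trained model should tolerate quantization.

Gupta et al.~\cite{gupta} pursue this goal by quantizing the weights, or adding noise to them, during local training. Their main theorem \cite[Theorem~3.1]{gupta} bounds the gradient of the global loss at the server weights. The difficulty in proving it is a circular dependence: a client's distance from the server, its \emph{drift}, is controlled by its gradients, and these are controlled by the drift. Gupta et al.\ resolve this by unrolling a recursion over the local steps, as in~\cite{reddi}. The shortest alternative we know for heterogeneous \fedavg derives an inequality with the drift on both sides and solves it~\cite{fednova}.

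In this work, we avoid the circle. \emph{First}, we view the server update as the mean displacement of one random participant, so that there is a single trajectory to study. \emph{Second}, we count the initial offset between that client's gradient and the global gradient as noise. The remaining part of the local gradient never has to be bounded, because its squared norm enters the descent inequality with a negative coefficient.

Our contributions are the following:
\begin{itemize}
\item We give a short, self-contained proof of the theorem of Gupta et al., for all three of their training schemes, with their learning-rate conditions and their constants.
\item The same proof yields a smaller bound under a weaker condition. It also covers client sampling, which is part of their algorithm but not of their analysis.
\end{itemize}

\section{Preliminaries}
We recall the algorithms of~\cite{gupta} in the form in which they are analysed there.

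\subsection{Federated Averaging}
A set $\calS$ of $S$ clients minimizes $F=\frac1S\sum_{s\in\calS}F_s$ over $\R^D$, where $F^*=\inf F>-\infty$. Client $s$ computes mini-batch gradients $\nabla f_s(w,\xi)$ with mean $\nabla F_s(w)$. Training starts from a fixed $w_1$. In round $t$, the server draws a uniformly random subset $\calS_t\subseteq\calS$ of a fixed positive size, independently of the past. Full participation is the case $\calS_t=\calS$. Each participant sets $w^t_{s,0}=w_t$ and takes $K\ge1$ local steps, after which the server averages:
\begin{align}
w^t_{s,k+1}&=w^t_{s,k}-\eta_c\nabla f_s\big(w^t_{s,k}+r^t_{s,k},\,\xi^t_{s,k}\big),\qquad 0\le k<K,\label{eq:client}\\
w_{t+1}&=w_t+\frac{\eta_s}{|\calS_t|}\sum_{s\in\calS_t}\big(w^t_{s,K}-w_t\big).\label{eq:server}
\end{align}
Here $\eta_c,\eta_s>0$ are the client and server learning rates, $r^t_{s,k}$ is the quantization noise, and $\xi^t_{s,k}$ is a fresh mini-batch, drawn after $r^t_{s,k}$.

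\subsection{Quantization Robustness}\label{sec:quant}
Let $Q(w,b)$ round each coordinate of $w$ to the nearest point of $\Delta_b\{-2^{b-1},\dots,2^{b-1}-1\}$. The three schemes differ in the noise $r$ added to the local weights $w$, and in its scale $R$.
\begin{itemize}
\item \emph{Additive Pseudo-Quantization Noise} (APQN), after~\cite{defossez}, draws each coordinate of $r$ afresh and uniformly from $[-\Delta_b/2,\Delta_b/2]$. Set $R=\Delta_b/\sqrt{12}$.
\item \emph{Quantization-Aware Training} (QAT) takes $r=Q(w,b)-w$, so that \eqref{eq:client} is the straight-through update~\cite{bengio}. Set $R=\Delta_b/2$.
\item \emph{Multi-bit QAT} (MQAT) does the same with a bit-width $b$ from a finite set, either sampled or fixed for each client. Set $R=\max_b\Delta_b/2$.
\end{itemize}

\section{A Direct Analysis of Federated Learning with Quantization Robustness}

\paragraph{Recentred gradients.}
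Let $I$ be a random participant in round $t$. We split its gradient at a point $x$ as
\[
\nabla F_I(x)=\underbrace{\nabla F(w_t)+\nabla F_I(x)-\nabla F_I(w_t)}_{p}\;+\;\underbrace{\nabla F_I(w_t)-\nabla F(w_t)}_{h}.
\]
The offset $h$ has mean zero, so it can be grouped with the mini-batch noise. The first-order term of the descent inequality then involves only $p$, and expanding it produces $-\|p\|^2$. Apart from noise, the drift and the second-order term cost only small multiples of the average of $\|p\|^2$. The negative term pays for both.

\paragraph{Convergence analysis.}
We work under the three assumptions of~\cite{gupta}.

\begin{assumption}[Lipschitz gradient]\label{as:L}
For every client $s$, the map $\nabla F_s$ is $L$-Lipschitz on $\R^D$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:V}
At every $w\in\R^D$,
\[
\E_\xi\|\nabla f_s(w,\xi)-\nabla F_s(w)\|^2\le\sigma_l^2\ \text{ for each } s,
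\qquad
\frac1S\sum_{s}\|\nabla F_s(w)-\nabla F(w)\|^2\le\sigma_g^2 .
\]
\end{assumption}
\begin{assumption}[Bounded quantization noise]\label{as:Q}
Whenever weights are quantized to $b$ bits during training, no coordinate changes by more than $\Delta_b/2$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:L}--\ref{as:Q} hold, and suppose that
\[
\theta:=4L^2\eta_c^2K^2+2L\eta_s\eta_cK\le1 .
\]
Then, for every $T\ge1$, \fedavg with APQN, QAT or MQAT satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla F(w_t)\|^2\le\frac{2(F(w_1)-F^*)}{T\eta_s\eta_cK}+\theta\Big(\sigma_g^2+\frac{\sigma_l^2}{K}\Big)+2L^2DR^2 .
\end{equation}
\end{theorem}

Comparing coefficients gives the result of Gupta et al.

\begin{corollary}[Theorem~3.1 of~\cite{gupta}]\label{cor:gupta}
Let Assumptions~\ref{as:L}--\ref{as:Q} hold, with $\eta_c\le\frac1{10LK}$ and $\eta_c\le\frac1{8LK\eta_s}$. Then each of the three schemes satisfies
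\begin{equation}\label{eq:gupta}
\min_{1\le t\le T}\E\|\nabla F(w_t)\|^2\le\frac{F(w_1)-F^*}{T\eta_s\eta_cA}+\frac{\eta_c}{\eta_sA}\big(B\sigma_l^2+\Gamma K\sigma_g^2+HL^2DR^2\big),
\end{equation}
with the constants
\begin{align*}
A&=\frac K4-2L\eta_s\eta_cK^2, & B&=4\eta_s\eta_cK^2L^2+L\eta_s^2\Big(2K^2+\frac K6\Big),\\
\Gamma&=24\eta_s\eta_cK^2L^2+L\eta_s^2K, & H&=\frac{4\eta_s}{3\eta_c}K+6L\eta_s^2K^2 .
\end{align*}
\end{corollary}

Both proofs are in Appendix~\ref{app:proof}. Two points about the statement need comment. First, \cite{gupta} prints \eqref{eq:gupta} without the expectation, although its proof takes expectations in every round. The expectation is necessary: Appendix~\ref{app:extra} shows that the inequality can fail on individual runs. Second, at the endpoint $\eta_c=1/(8LK\eta_s)$ we have $A=0$, and we read the right-hand side of \eqref{eq:gupta} as $+\infty$. The bound \eqref{eq:main} remains finite there.

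\section{Related Work}

\paragraph{Client drift with heterogeneous data.}
Karimireddy et al.~\cite{scaffold} and Reddi et al.~\cite{reddi} bound the drift by a one-step recursion with growth factor $1+\frac1{K-1}$. Yang et al.~\cite{yang} and Gupta et al.~\cite{gupta} take the same route. Wang et al.~\cite{fednova}, followed by Jhunjhunwala et al.~\cite{fedvarp}, instead sum over the local steps and solve an implicit inequality for the drift. They also expand the first-order term as we do, but after averaging over clients. The resulting negative term controls the server step, not the individual trajectories, so they still need their drift estimate. Separate drift lemmas persist in recent analyses under other assumptions~\cite{morishita,abc}. Our proof replaces this stage by one application of Cauchy--Schwarz and orthogonality, which is valid for every learning rate and also bounds the server step.

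\paragraph{Identical data and control variates.}
The closest argument to ours is that of Zhou and Cong~\cite{zhou} for clients with identical data; see also Fradin et al.~\cite{fradin}. There, negative squared norms of the local gradients absorb the drift, and we borrow this cancellation. It does not transfer directly to heterogeneous clients, since Assumption~\ref{as:V} compares their gradients only at a common point. Recentring removes this obstacle. The vector $p$ is itself well known: it is the SVRG direction of Johnson and Zhang~\cite{svrg}, and SCAFFOLD~\cite{scaffold} and FedLin~\cite{fedlin} modify the local updates to follow such directions. Our contribution is to use it only in the analysis, so that the cancellation applies to the unmodified algorithm. We are not aware of an earlier proof that does this.

\paragraph{Quantization-aware training.}
Like~\cite{gupta}, we follow Li et al.~\cite{li} in treating quantization as a bounded perturbation of the point where the gradient is evaluated. Expanding the inner product between the true and the perturbed gradient is standard for biased SGD~\cite{ajalloeian}. Xu et al.~\cite{xu} show that a floor of the same order as ours is attained by their finite-grid training method.

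\section{Discussion}
The convergence of quantization-aware \fedavg follows from one displacement estimate and one descent inequality. The proof uses the heterogeneity bound only at the server weights, and the quantizer only through the second moment of its noise. For QAT, the constant $2$ in the floor $2L^2DR^2$ cannot be replaced by any number below $1$ (Appendix~\ref{app:extra}).

Following one client discards the variance reduction that comes from averaging. Hence our bound, like that of~\cite{gupta}, does not show the speedup in the number of participants that is known for unquantized \fedavg~\cite{yang,fedvarp}. Also like that bound, it concerns weight quantization with a plain gradient step on the server. Quantized activations and adaptive server optimizers would need further arguments.

\appendix
\section*{Appendix}

\section{Convergence analysis}\label{app:proof}

\subsection{Notation and definitions}
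Fix a round $t$, and let $\E_t$ be the expectation given all earlier rounds. Draw $I$ uniformly from $\calS_t$, independently of the local training. Then $I$ is uniform on $\calS$. Write $r_k$ and $\xi_k$ for the quantization noise and the mini-batch of client $I$ at step $k$, and define
\begin{align*}
g&=\nabla F(w_t) &&\text{the global gradient,}\\
h&=\nabla F_I(w_t)-g &&\text{the client's offset,}\\
d_k&=w^t_{I,k}-w_t &&\text{its displacement,}\\
p_k&=\nabla F_I(w^t_{I,k}+r_k)-h &&\text{its recentred gradient,}\\
n_k&=\nabla f_I(w^t_{I,k}+r_k,\xi_k)-\nabla F_I(w^t_{I,k}+r_k) &&\text{its mini-batch noise.}
\end{align*}
These vectors are square integrable, because Lipschitz gradients grow at most linearly and the noises have bounded second moments. We abbreviate
\[
\gamma=\eta_s\eta_cK,\qquad \sigma^2=\sigma_g^2+\frac{\sigma_l^2}{K},\qquad P=\frac1K\sum_{k<K}\E_t\|p_k\|^2 .
\]

\subsection{Auxiliary inequalities}
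We use Cauchy--Schwarz and the usual consequence of $\nabla F$ being $L$-Lipschitz:
\begin{gather}
\|z_1+\dots+z_m\|^2\le m\big(\|z_1\|^2+\dots+\|z_m\|^2\big),\label{eq:cs}\\
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2.\label{eq:smooth}
\end{gather}
We also have $\E_t\|r_k\|^2\le DR^2$. Indeed, each coordinate of $r_k$ has second moment $\Delta_b^2/12=R^2$ for APQN, and has absolute value at most $R$ for QAT and MQAT by Assumption~\ref{as:Q}.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Bounding the displacement.}
By \eqref{eq:client}, for $0\le k\le K$,
\begin{equation}\label{eq:d}
d_k=-\eta_c\sum_{j<k}p_j-\eta_c\Big(kh+\sum_{j<k}n_j\Big).
\end{equation}
The offset $h$ has mean zero because $I$ is uniform. Each $n_j$ has mean zero given $I,n_0,\dots,n_{j-1}$, because its mini-batch is fresh. So $h,n_0,\dots,n_{K-1}$ are orthogonal under $\E_t$, and by Assumption~\ref{as:V} the bracket in \eqref{eq:d} has second moment at most $k^2\sigma_g^2+k\sigma_l^2\le K^2\sigma^2$. By \eqref{eq:cs}, $\sum_{j<k}p_j$ has second moment at most $K^2P$. Hence
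\begin{equation}\label{eq:disp}
\E_t\|d_k\|^2\le2\eta_c^2K^2(P+\sigma^2),\qquad 0\le k\le K.
\end{equation}
Since $p_k-g=\nabla F_I(w_t+d_k+r_k)-\nabla F_I(w_t)$, Assumption~\ref{as:L} gives, for $k<K$,
\begin{equation}\label{eq:err}
\E_t\|p_k-g\|^2\le L^2\,\E_t\|d_k+r_k\|^2\le4L^2\eta_c^2K^2(P+\sigma^2)+2L^2DR^2 .
\end{equation}

\paragraph{Bounding the loss.}
By \eqref{eq:server}, $w_{t+1}-w_t$ is the average of $\eta_sd_K$ over the choice of $I\in\calS_t$. Therefore \eqref{eq:smooth} and Jensen's inequality give
\[
\E_tF(w_{t+1})-F(w_t)\le\eta_s\langle g,\E_td_K\rangle+\frac{L\eta_s^2}{2}\,\E_t\|d_K\|^2 .
\]
By \eqref{eq:d}, $\E_td_K=-\eta_c\sum_{k<K}\E_tp_k$. We insert this and \eqref{eq:disp}, use $-2\langle g,p_k\rangle=\|p_k-g\|^2-\|g\|^2-\|p_k\|^2$, and apply \eqref{eq:err}:
\begin{align*}
\frac2\gamma\big(\E_tF(w_{t+1})-F(w_t)\big)
&\le-\frac2K\sum_{k<K}\E_t\langle g,p_k\rangle+2L\gamma(P+\sigma^2)\\
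&=-\|g\|^2-P+\frac1K\sum_{k<K}\E_t\|p_k-g\|^2+2L\gamma(P+\sigma^2)\\
&\le-\|\nabla F(w_t)\|^2-(1-\theta)P+\theta\sigma^2+2L^2DR^2 .
\end{align*}
As $\theta\le1$, we may drop the term in $P$. Taking expectations, averaging over $t=1,\dots,T$ and using $F(w_{T+1})\ge F^*$ proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:gupta}}
The conditions on the learning rates give $\theta\le\frac4{100}+\frac28<1$, so \eqref{eq:main} holds. They also give $0\le A\le K/4$, and we may assume $A>0$. Using $1/A\ge4/K$, the four coefficients in \eqref{eq:gupta} satisfy
\begin{align*}
\frac1{\eta_s\eta_cA}&\ge\frac4{\eta_s\eta_cK}, &
\frac{\eta_cB}{\eta_sA}&\ge16L^2\eta_c^2K+8L\eta_s\eta_cK\ge\frac{2\theta}K,\\
\frac{\eta_cH}{\eta_sA}&\ge\frac{16}3, &
\frac{\eta_c\Gamma K}{\eta_sA}&\ge96L^2\eta_c^2K^2+4L\eta_s\eta_cK\ge2\theta .
\end{align*}
Each is at least twice its counterpart in \eqref{eq:main}, and a minimum is at most an average. \qed

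\section{Additional Results}\label{app:extra}
The two examples below are not used in the proof. Both have a single client that runs QAT.

\paragraph{The expectation cannot be omitted.}
Let $D=K=1$ and $f(w,\xi)=\frac12(w-\xi)^2$, with $\xi$ uniform on $\{-1,1\}$. Then $\nabla F(w)=w$, $L=\sigma_l=1$ and $\sigma_g=0$. Take $b=8$, $\Delta_b=0.1$, $\eta_s=1$, $\eta_c=0.01$ and $w_1=1$. If $|w_t|\le2$, then $w_t$ lies within the range of the grid and $|w_{t+1}|\le0.99\cdot2+0.01\cdot1.05\le2$. So Assumption~\ref{as:Q} holds on every run. The right-hand side of \eqref{eq:gupta} is less than $218/T+0.12$, which is below $1$ for $T=1000$. However, with probability $2^{-T}$ the first $T$ samples all equal $1$. The weight then stays at $1$, and $\min_{t\le T}\|\nabla F(w_t)\|^2=1$.

\paragraph{The floor is tight up to a factor of two.}
Let $F(w)=\frac L2\|w\|^2$ with exact gradients, and let every coordinate of $w_1$ equal $c$, where $0<c<R=\Delta_b/2$. Then $Q(w_1,b)=0$, so the weights never move and $\|\nabla F(w_t)\|^2=L^2Dc^2$ for all $t$. Letting $T\to\infty$ and then $c\to R$ shows that the coefficient of $L^2DR^2$ in \eqref{eq:main} must be at least $1$.

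\end{document}
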